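# A Sharp Small-Bid Threshold for Truthful $(1-\epsilon)$-Optimal Cloud Auctions with Many Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud auction can be nearly optimal when every bid asks for at most a $1/B$ share of each of the $m$ resources on sale. The truthful $(1-\epsilon)$-optimal mechanism of Zhang, Wu, Li and Lau assumes $B\ge 2m(2+1/\epsilon)$, and its running-time bound is exponential in $m$. This work determines how far the assumption can be relaxed when the time must also be polynomial in $m$. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\epsilon$ be at least inverse polynomial in $m$ and bounded away from $1$. The threshold is

$$B^*=\frac{2\ln(1+\epsilon\sqrt m)}{-\epsilon-\ln(1-\epsilon)}.$$

It is tight up to a constant factor throughout this range, and its leading constant is exact whenever $\epsilon^2m\to\infty$. Below the threshold no polynomial-time algorithm is $(1-\epsilon)$-optimal, even with one bid per user, 0/1 demands and no incentive requirement. Above it, there is a mechanism that is truthful in expectation. In particular, independent randomized rounding has the best possible approximation ratio for packing integer programs whose capacities are a constant multiple of $\ln m$.

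## I. Introduction

A geo-distributed cloud sells $K$ types of resources in each of $D$ data centers. Choosing among bids for custom-made virtual machines (VMs) is therefore a packing problem with $m=KD$ capacity constraints. Such problems are hard to approximate in general. A cloud provider has one advantage: any single bid is tiny compared with a data center.

Zhang *et al.* [1] use this advantage to design an auction that is truthful and $(1-\epsilon)$-optimal in expectation. They require every capacity to exceed every demand for it by a factor $B\ge2m(2+1/\epsilon)$. With $N$ bids, their bound on the expected allocation time is $O(mN^{8m+1}/\epsilon^{2m})$. Both bounds deteriorate as data centers are added. We ask how small the bids must be if the auction is to scale with the cloud, that is, run in polynomial time with $m$ part of the input.

Randomized rounding shows that $B=O(\epsilon^{-2}\ln m)$ suffices [2]–[4]. That bound comes from Chernoff's inequality and a union bound, so it describes one algorithm rather than the problem. We show that for constant $\epsilon$ no efficient algorithm improves on it, even in the leading constant. For polynomially small $\epsilon$ it can be improved, and we find by how much.

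| Accuracy | $B$ assumed in [1] | Threshold, if $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
|---|---|---|
| constant $\epsilon$ | $2m(2+1/\epsilon)$ | $\sim \ln m\,/\,(-\epsilon-\ln(1-\epsilon))$ |
| $\epsilon=m^{-a}$, fixed $0<a<1/2$ | $\sim2m/\epsilon$ | $\sim(2-4a)\,\epsilon^{-2}\ln m$ |
| $\epsilon=m^{-a}$, fixed $a\ge1/2$ | $\sim2m/\epsilon$ | $\Theta(\sqrt m/\epsilon)$ |

The argument has three steps.

*First*, we turn a Label Cover instance into an auction in which each resource combines $B$ random consistency tests. A satisfying labeling puts exactly one unit of load on each test. If no good labeling exists, every large allocation overloads a resource about as often as a Poisson load would. The auction has only $O(B)$ bids, apart from a term that depends on the Label Cover instance alone. This keeps the bound tight for small $\epsilon$.

*Next*, we match the lower bound with a rounding algorithm. It follows the potential function of independent rounding while holding fixed the few resources that are nearly full. This replaces $\ln m$ by $\ln(\epsilon^2m)$ with no loss in the leading constant.

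*Finally*, we make the algorithm truthful by the decomposition of Lavi and Swamy [4].

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV proves the lower bound, Sec. V designs the auction, and Sec. VI concludes. The longer proofs are in the appendices.

## II. Related Work

Raghavan and Thompson [2] introduce randomized rounding, and Raghavan [3] derandomizes it. Lavi and Swamy [4] convert such algorithms into truthful mechanisms. For $\epsilon=m^{-o(1)}$, our upper bound is this classical combination. Chekuri *et al.* [5] refine the capacity requirement for sparse demand matrices, whereas we make no sparsity assumption.

Two hardness results are closest to ours. Chekuri and Khanna [6] rule out approximation factors $m^{1/(B+1)-\delta}$ for fixed $B$ and $\delta>0$, unless $\mathrm{NP}=\mathrm{ZPP}$. Even if extended to growing $B$, that expression would only force $B$ of order $\epsilon^{-1}\ln m$. Charikar *et al.* [7] prove it NP-hard to distinguish discrepancy $0$ from $\Omega(\sqrt m)$ when the numbers of sets and elements are proportional. Their result concerns two-sided constraints and corresponds to the single scale $\epsilon\approx m^{-1/2}$.

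Agrawal *et al.* [8] show that order $\epsilon^{-2}\ln m$ is necessary for *online* algorithms, which cannot see future bids. We know of no earlier offline lower bound of this order. Doron-Arad *et al.* [9] and Bringmann *et al.* [10] study the exponent of approximation schemes without a small-bid assumption.

Our consistency test is a partition system in the style of Feige [11]. That such systems force Poisson-like loads underlies the hardness results of Barman *et al.* [12] for multi-coverage and of Paccagnan and Gairing [13] for congestion games. Those works control an average over the elements. We need a large deviation of the maximum load, including relative deviations that tend to zero.

The rounding algorithm draws on constructive versions of Spencer's theorem [14]. Freezing nearly violated constraints is due to Lovett and Meka [15], and steering a walk by the Hessian of a potential appears in Levy *et al.* [16]. Bansal [17] combines exact constraints with Bernstein-type concentration, up to constant factors. Our analysis has to preserve the constant. Lemma 2 is standard bit-by-bit rounding [18], with the pairing used by Doerr [19].

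## III. System Model

### A. Cloud Resource Auction

We adopt the model of [1]. There are $W$ users and $N$ bids. User $w$ submits a set $\mathcal B_w$ of bids and may win at most one. A *resource* $j\in[m]$ is a resource type in a data center, and has capacity $c_j$. Bid $i$ has a price $b_i\ge0$ and demands $R_i^j\ge0$. Demands are public. Users have quasi-linear utilities and may misreport their prices.

For a positive integer $B$, an instance is **$B$-small** if $R_i^j\le c_j/B$ for all $i,j$. We rescale so that $c_j=B$ and $R_i^j\in[0,1]$. The social welfare maximization problem is

$$\max\ b\cdot x\quad\text{s.t.}\quad L_j(x):=\sum_iR_i^jx_i\le B\ \ \forall j,\qquad \sum_{i\in\mathcal B_w}x_i\le1\ \ \forall w,\qquad x\in\{0,1\}^N. \tag{1}$$

We call $L_j(x)$ the *load* of resource $j$. Let $OPT$ be the optimum of (1), and $LP$ the optimum of its linear relaxation.

### B. Goals of Mechanism Design

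We seek three properties.

1. *Truthfulness in expectation:* true prices maximize each user's expected utility, whatever the others report.
2. *$(1-\epsilon)$-optimality:* the allocation is always feasible, and its expected welfare is at least $(1-\epsilon)OPT$.
3. *Efficiency:* the expected running time is polynomial in the input length, with $m$ part of the input.

Fix $\gamma\in(0,1)$ and assume $0<\epsilon\le1-\gamma$ throughout. All constants may depend on $\gamma$. Define

$$I(\epsilon)=-\epsilon-\ln(1-\epsilon),\qquad G=\epsilon^2m,\qquad B^*=\frac{2\ln(1+\sqrt G)}{I(\epsilon)}.$$

Since $I'(x)=x/(1-x)$, we have

$$\frac{\epsilon^2}{2}\le I(\epsilon)\le\frac{\epsilon^2}{2(1-\epsilon)}. \tag{2}$$

Thus $B^*\sim\ln G/I(\epsilon)$ as $G\to\infty$, and $B^*=\Theta(\sqrt m/\epsilon)$ when $G$ is bounded.

## IV. The Lower Bound

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\epsilon=\epsilon(m)$ be rational and computable in time polynomial in $m$, with $m^{-O(1)}\le\epsilon\le1-\gamma$. No efficient randomized algorithm is $(1-\epsilon)$-optimal on all $B$-small instances with $B\ge\theta B^*$, in either of these cases:*

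*(i) $\theta>0$ is a sufficiently small constant, depending only on $\gamma$;*

*(ii) $\theta\in(0,1)$ is any constant, and $\epsilon^2m\to\infty$.*

*This holds even if each user has one bid and all demands are $0$ or $1$. In case (ii), all prices can also be $1$.*

### A. The Hard Auctions

A Label Cover instance consists of a bipartite graph $(U,V,E)$ and maps $\pi_{uv}:\Sigma\to\Gamma$ for $uv\in E$. Labels $\sigma(u)\in\Sigma$ and $r(v)\in\Gamma$ *satisfy* the edge $uv$ if $\pi_{uv}(\sigma(u))=r(v)$. We use the PCP theorem [20] with parallel repetition [21], in the regular form of [11].

**Proposition 1.** *For every $s>0$ there are finite alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish the following, even when all vertices of $U$ have the same constant degree. YES: some labeling satisfies all edges. NO: every labeling satisfies at most an $s$ fraction of the edges.*

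Fix $\eta\in(0,1)$, and choose the constants

$$\gamma_0=\frac\gamma2,\qquad \xi=\frac{\eta}{100},\qquad t=\Big\lceil\frac{64}{\gamma_0\xi}\Big\rceil,\qquad s=\Big(\frac{\gamma_0\xi}{6t^2}\Big)^2.$$

Take an instance from Proposition 1 with $n=|U|$, and positive integers $B$ and $m$. Put

$$Q=\lceil2t^2(B/n+n)\rceil,\qquad Z=nQ\ge B.$$

For every $(u,q,\sigma)\in U\times[Q]\times\Sigma$ there is a user with a single bid, of price $1$. Hence $N=|\Sigma|Z=O(B+n^2)$.

Each of the $m$ resources has capacity $B$. The demands for it are drawn as follows, independently of the other resources.

1. For each $k\in[B]$ independently, let $v_k\in V$ be the endpoint of a uniform edge. Let $u_{k1},\dots,u_{kt}$ be independent uniform neighbors of $v_k$. We call $k$ a *test* and $(k,i)$ a *position*.
2. If some $u$ occupies more than $Q$ positions, the resource is *void* and no bid demands it. Otherwise, independently for each $u$, give its positions distinct indices $q_{ki}\in[Q]$, uniformly at random.
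3. Draw independent uniform values $f_k(r)\in[t]$ for all $k\in[B]$ and $r\in\Gamma$. The bid $(u_{ki},q_{ki},\sigma)$ demands one unit if $f_k(\pi_{u_{ki}v_k}(\sigma))=i$. All other demands are zero.

By Step 2, a bid belongs to at most one position. So all demands are $0$ or $1$, and the auction is $B$-small.

In the YES case, take a satisfying labeling and accept the $Z$ bids $(u,q,\sigma(u))$. In test $k$ their labels all project to $r(v_k)$, so only position $f_k(r(v_k))$ contributes load. Every load is at most $B$, and therefore $OPT\ge Z$.

### B. Overload Probability

The *density* of a set $S$ of bids is $|S|/Z$. Let $h(g)=(1+g)\ln(1+g)-g$. A Poisson variable of mean $\mu B$ exceeds $(1+g)\mu B$ with probability roughly $e^{-\mu Bh(g)}$. In the NO case, no set of moderate density does appreciably better.

**Lemma 1.** *There is an integer $C_0$, depending only on $\gamma$ and $\eta$, with the following property. Suppose the Label Cover instance is a NO instance, $S$ has density $\mu\in[\gamma_0,2]$, $0<g\le1/\gamma_0$ and $g^2B\ge C_0$. Then the load $L$ of $S$ on one random resource satisfies*

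$$\Pr[L>(1+g)\mu B]\ \ge\ \exp\big(-(1+\eta)\mu Bh(g)\big).$$

The proof is in Appendix A.

Suppose that each set in some family exceeds its load limit on one resource with probability at least $p$, and that

$$mp\ge N+5. \tag{3}$$

Then, with probability at least $1-2^Ne^{-mp}\ge0.99$, every set in the family exceeds its limit on some resource.

### C. Proof of Theorem 1

Set $m=n^{\lceil3/\eta^2\rceil}$ and assume that $n$ is large. Let $G_0$ be a sufficiently large constant depending on $\gamma$ and $\eta$.

**The range $G\ge G_0$.** Take $B=\lceil(1-\eta)B^*\rceil$, so that $\epsilon^2B=\Theta(\ln G)$ by (2). Put

$$\mu=\lfloor(1-\epsilon)Z\rfloor/Z,\qquad g=1/\mu-1.$$

Then $\mu\ge1-\epsilon-1/B\ge\gamma_0$ and $\epsilon\le g\le1/\gamma_0$, so Lemma 1 applies. Moreover,

$$\mu Bh(g)=B\,I(1-\mu)\le B\,I(\epsilon)+1/\gamma_0=(1-\eta)\ln G+O(1).$$

Each set of density $\mu$ therefore has load above $B$ with probability at least $p=\Omega(G^{-(1-\eta^2)})$. On the other hand, $m^{\eta^2}\ge n^3$ and $G\le m$ give

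$$\frac{N+5}{m}=O\Big(\frac{B+n^2}{m}\Big)=O\Big(\frac{\ln G}{G}+\frac{G^{-(1-\eta^2)}}{n}\Big).$$

So (3) holds. In the NO case, with probability at least $0.99$, no set of $\lfloor(1-\epsilon)Z\rfloor$ bids is feasible, and hence $OPT\le(1-\epsilon)Z-1$. In the YES case $OPT\ge Z$.

**The range $G<G_0$.** Build the auction with $B_0=\lfloor c_0m\rfloor$ in place of $B$, where $c_0>0$ is a small constant. Let $g=\sqrt{C_0/B_0}\le1$.

Since $h(g)\le g^2/2$, Lemma 1 gives probability at least $e^{-2C_0}$ for every density in $[1/2,2]$. So (3) holds if $c_0$ is small enough. In the NO case, with probability at least $0.99$,

$$\text{every set of density }\mu\in[1/2,2]\text{ has a load above }(1+g)\mu B_0. \tag{4}$$

Let $\omega=|\Sigma|$ and $B=\lfloor gB_0/(4\omega\epsilon)\rfloor$. If also $c_0\le C_0/(16\omega^2G_0)$, then $B\ge B_0$. Furthermore $B=\Omega(\sqrt m/\epsilon)=\Omega(B^*)$.

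Raise all capacities to $B$, and change the price of each existing bid to $B_0/Z$. Add $B-B_0$ *filler* users, each bidding $\omega$ for one unit of every resource. The auction has polynomial size because $\epsilon\ge m^{-O(1)}$. In the YES case,

$$OPT\ge Y:=B_0+\omega(B-B_0),\qquad\text{where } B\le Y\le\omega B.$$

Now assume (4). Consider a feasible allocation that rejects $f$ fillers and accepts other bids of density $\mu$. These bids put load at most $B_0+f$ on each resource. The welfare is $Y-\Delta$, where $\Delta=\omega f-(\mu-1)B_0$.

- If $\mu<1/2$, then $\Delta\ge B_0/2$.
- If $1/2\le\mu\le2$, then (4) gives $B_0+f>(1+g)\mu B_0$, so $\Delta\ge gB_0/2$.
- If $\mu>2$, then (4), applied to a subset of density $2$, gives $f>B_0$. Since $\mu\le\omega$, we get $\Delta\ge B_0$.

In every case $\Delta\ge gB_0/2\ge2\epsilon Y$. Thus $OPT\le(1-2\epsilon)Y$.

**Deciding Label Cover.** In both ranges, the expected welfare of a $(1-\epsilon)$-optimal algorithm in the YES case exceeds the NO bound by an inverse polynomial fraction of the sum of all prices. A single run therefore beats the NO bound with inverse polynomial probability. Run the algorithm polynomially many times, with a polynomial cutoff on the total time, and answer YES if some run beats that bound. This decides Label Cover with bounded error.

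For (ii), take $\eta=1-\theta$; only the first range occurs for large $n$. For (i), take $\eta=1/2$ and use whichever range contains $G$. ∎

## V. Auction Design

We round the linear relaxation of (1) and then add payments. Give each user a null bid with zero price and zero demands. A *fractional allocation* $x$ then assigns each user $w$ a probability distribution $x_w$ over its bids. The user is *undecided* if $x_w$ is not a point mass.

### A. The $(1-\epsilon)$-Approximate Allocation Algorithm

The first lemma deals with a small number of undecided users.

**Lemma 2.** *Let $x$ be a fractional allocation with at most $k$ undecided users, where $k\ge1$. In polynomial time it can be made integral without decreasing welfare, while each load grows by at most*

$$\min\big\{k,\ C_1\sqrt{k\ln(2+m/k)}\big\}.$$

*Here $C_1$ is an absolute constant.*

The proof is in Appendix B. The constant $C_1$ would spoil a sharp bound. In the sharp range we therefore apply Lemma 2 only when so few users remain that its error is negligible.

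**Lemma 3.** *There is a constant $C$, and for each $\eta\in(0,1)$ a constant $G_1$, with the following property. Let $\epsilon\le1-\gamma$ be rational, and suppose that a $B$-small instance satisfies one of these conditions:*

*(i) $B\ge\min\{m/\epsilon,\ CB^*\}$;*

*(ii) $B\ge(1+\eta)B^*$ and $\epsilon^2m\ge G_1$.*

*Then a feasible allocation of welfare at least $(1-\epsilon)LP$ can be found in deterministic polynomial time.*

The algorithm and its analysis are in Appendix C.

### B. The Truthful-in-Expectation VM Auction

**Proposition 2** (Lavi and Swamy [4]). *Fix the constraints of (1) and a rational $\alpha\in(0,1)$. Suppose a polynomial-time algorithm finds, for every nonnegative price vector, a feasible allocation of welfare at least $\alpha\cdot LP$. Then for every rational feasible point $x^*$ of the relaxation, $\alpha x^*$ can be written in polynomial time as a convex combination of feasible integral allocations.*

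The auction proceeds as follows.

1. Compute an optimal solution $x^*$ of the relaxation. For each user $w$, compute the optimum $LP_{-w}$ of the relaxation without $w$.
2. Decompose $(1-\epsilon)x^*$ using Lemma 3 and Proposition 2. Sample an allocation from the decomposition.
3. Charge user $w$ the amount $(1-\epsilon)\big(LP_{-w}-\sum_{i\notin\mathcal B_w}b_ix^*_i\big)$.

**Theorem 2.** *Under either condition of Lemma 3, the auction is efficient, truthful in expectation and $(1-\epsilon)$-optimal.*

*Proof.* The conditions of Lemma 3 do not involve prices, so Proposition 2 applies. The expected allocation is $(1-\epsilon)x^*$, and its welfare is $(1-\epsilon)LP\ge(1-\epsilon)OPT$. A user $w$ with true values $v_i$ has expected utility

$$(1-\epsilon)\Big(\sum_{i\in\mathcal B_w}v_ix_i^*+\sum_{i\notin\mathcal B_w}b_ix_i^*-LP_{-w}\Big).$$

Neither $LP_{-w}$ nor the feasible region depends on the report of $w$. A true report makes $x^*$ maximize this expression, and the maximum is nonnegative. ∎

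The condition $B\ge m/\epsilon$ already covers every instance allowed by the small-bid assumption of [1]. For constant $\epsilon$, the two theorems give an exact approximation ratio.

**Corollary 1.** *Fix $\beta>0$, and let $\alpha\in(0,1)$ solve $\alpha-1-\ln\alpha=1/\beta$. Consider $B$-small instances with $B\ge\beta\ln m$. Every constant fraction of $OPT$ below $\alpha$ is achieved, for all large $m$, by an efficient truthful-in-expectation auction. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm achieves a constant fraction above $\alpha$, even with one bid per user, unit prices and 0/1 demands.*

*Proof.* For constant $\epsilon$ we have $B^*\sim\ln m/I(\epsilon)$. The function $I$ is increasing and $I(1-\alpha)=1/\beta$. Apply Theorem 2 to rational $\epsilon>1-\alpha$, and Theorem 1(ii) to rational $\epsilon<1-\alpha$, taking $\gamma=1-\epsilon$. ∎

For example, with capacities $\ln m$ the optimal ratio is about $0.159$.

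## VI. Concluding Remarks

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have found how small the bids must be for a cloud auction to be nearly optimal in time polynomial in the number of resources. The requirement of order $m/\epsilon$ in [1] falls to $B^*$. Truthfulness in expectation does not change the order of this threshold, nor its leading constant when $\epsilon^2m\to\infty$.

The lower bound needs $m$ to grow, and does not apply to mechanisms that may spend time exponential in $m$. We have also not determined the leading constant when $\epsilon^2m$ is bounded. There our algorithm inherits the constant in Spencer's theorem.

## Appendix A: Proof of Lemma 1

We change the law of the resource so that overload becomes likely, and bound the Kullback–Leibler (KL) divergence of the new law from the old one. From $h(0)=h'(0)=0$ and $h''(g)=1/(1+g)$ we obtain

$$h(g)\ge\gamma_0g^2/4\quad(g\le1/\gamma_0),\qquad h(cg)\le c^2h(g)\quad(c\ge1). \tag{5}$$

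A *lone test* is drawn as follows. Choose $v,u_1,\dots,u_t$ as in Step 1. Choose $q_1,\dots,q_t$ uniformly, subject to $q_i\ne q_{i'}$ whenever $i\ne i'$ and $u_i=u_{i'}$. Choose $f$ as in Step 3. Given any non-void outcome of Step 1, each test has the conditional law of a lone test with the same vertices.

Write $S_{uq}=\{\sigma:(u,q,\sigma)\in S\}$ and $\mu_v=E[\,|S_{u_1q_1}|\mid v\,]$. The expected load of a lone test given $v$ is $\mu_v$. Since $(u_1,q_1)$ is uniform on $U\times[Q]$, we have $E\mu_v=\mu$. Call $v$ *heavy* if $\mu_v>t$, and set $g_1=(1+\xi)g$.

We construct a new law with three properties:

- (a) a lone test has expected load at least $(1+g_1)\mu$;
- (b) the tests in Step 1 remain independent and identically distributed, and the probability of each $v$ grows by a factor of at most $t$;
- (c) the KL divergence for the whole resource is at most $(1+8\xi)\mu Bh(g)$.

**Case 1: $E[\mu_v\mathbf 1_{v\text{ heavy}}]\ge\xi\mu$.** Let $p$ be the probability that $v$ is heavy, and let $\bar\mu=E[\mu_v\mid v\text{ heavy}]$. Then $\bar\mu>t$ and $p\bar\mu\ge\xi\mu$. Set

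$$\beta=2g_1\mu/\bar\mu\le4g\mu/t\le1.$$

In each test, with probability $\beta$, draw $v$ conditioned on being heavy. Otherwise draw it as before.

The expected load is $\mu+\beta(\bar\mu-\mu)\ge\mu+\beta\bar\mu/2=(1+g_1)\mu$, which is (a). Probabilities grow by a factor of at most $1+\beta/p\le1+4g/\xi\le t$, which is (b). The KL divergence per test is at most the $\chi^2$ divergence, and by (5) this is at most

$$\frac{\beta^2}{p}\le\frac{16g^2\mu}{t\xi}\le\mu h(g).$$

This gives (c).

**Case 2: $E[\mu_v\mathbf 1_{v\text{ heavy}}]<\xi\mu$.** Say that position $i$ *claims* $r\in\Gamma$ if $r\in\pi_{u_iv}(S_{u_iq_i})$. Call $r$ *private* if exactly one position of the test claims it. We first show that nearly all the load comes from private labels.

Let $\rho_v=\max_r\Pr[\text{position 1 claims }r\mid v]$. Label each $v$ by a maximizing $r$. Label each $u$ by choosing a uniform $q$ and then a uniform element of $S_{uq}$, or any label if that set is empty.

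By Markov's inequality, $|S_{u_1q_1}|>s^{-1/2}$ has probability at most $2\sqrt s$. So this labeling satisfies an expected fraction at least $\sqrt s\,(E\rho_v-2\sqrt s)$ of the edges. The fraction is at most $s$, and hence $E\rho_v\le3\sqrt s$.

Let $\mu'$ be the expected number of $\sigma\in S_{u_1q_1}$ whose projection is private. Given $v,u_1,q_1$, any other position claims a specified label with probability at most $\rho_vQ/(Q-1)\le2\rho_v$. Therefore

$$\mu-\mu'\le E\big[\mu_v\min\{1,2t\rho_v\}\big]\le\xi\mu+6t^2\sqrt s\le2\xi\mu.$$

Put $g_2=g_1/(1-2\xi)\le2g$. We change only Step 3, so (b) holds. For each private label $r$ of test $k$, let $f_k(r)$ equal the claiming position with probability $(1+g_2)/t$, and otherwise be uniform over the other positions. The expected load of a lone test becomes $\mu+g_2\mu'\ge(1+g_1)\mu$, which is (a).

Each private label contributes divergence

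$$\frac{1+g_2}{t}\ln(1+g_2)+\frac{t-1-g_2}{t}\ln\Big(1-\frac{g_2}{t-1}\Big)\le\frac1t\Big(h(g_2)+\frac{g_2^2}{t-1}\Big).$$

By (5), $h(g_2)\le(1+7\xi)h(g)$ and $g_2^2/(t-1)\le\xi h(g)$. A lone test has at most $t\mu$ private labels in expectation, and nothing is changed on a void resource. The chain rule for divergence gives (c).

**Overload is likely under the new law.** The number of positions occupied by a given $u$ is a sum of $B$ independent variables in $[0,t]$. By (b), its mean is at most $t^2B/n\le Q/2$, so its variance is at most $tQ/2$. Chebyshev's inequality and a union bound show that the resource is void with probability at most $2tn/Q\le\xi$.

The load of one test is at most $\Lambda=t|\Sigma|$. Let $\phi_k$ be the expected load, under the new law, of a lone test with the vertices of test $k$. The $\phi_k$ are independent. Their sum has mean at least $(1+g_1)\mu B$ and variance at most $\Lambda^2B$.

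Now condition on a non-void outcome of Step 1. Then $L$ has mean $\sum_k\phi_k$. For $k\ne k'$, let $e_{kk'}$ count the pairs $(i,i')$ with $u_{ki}=u_{k'i'}$. The joint law of the two tests is that of two independent lone tests with these vertices, conditioned on no such pair receiving equal indices. The excluded event has probability at most $e_{kk'}/Q$. Hence the covariance of the two loads is at most $\Lambda^2e_{kk'}/Q$.

No vertex occupies more than $Q$ positions, so $\sum_{k'\ne k}e_{kk'}\le tQ$. The conditional variance of $L$ is thus at most $(1+t)\Lambda^2B$.

Apply Chebyshev's inequality to $\sum_k\phi_k$ and then conditionally to $L$, each time with deviation $\xi g\mu B/2$. Under the new law, the event $A=\{L>(1+g)\mu B\}$ fails with probability at most

$$\xi+\frac{4(t+2)\Lambda^2}{\xi^2\gamma_0^2g^2B}\le2\xi,$$

provided $C_0$ is large enough.

**Returning to the original law.** The data-processing inequality, applied to the indicator of $A$, shows that the divergence is at least $(1-2\xi)\ln(1/\Pr[A])-\ln2$. By (c),

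$$\ln\frac1{\Pr[A]}\le\frac{(1+8\xi)\mu Bh(g)+\ln2}{1-2\xi}\le(1+\eta)\mu Bh(g).$$

The last step holds for large $C_0$, because $\mu Bh(g)\ge\gamma_0^2C_0/4$. ∎

## Appendix B: Proof of Lemma 2

Giving every undecided user its highest-priced bid proves the bound $k$. For the other bound we use the constructive form of Spencer's theorem.

**Proposition 3** ([14]–[16]). *Given $a_1,\dots,a_\nu\in[-1,1]^m$, one can find in deterministic polynomial time signs with $\|\sum_i\pm a_i\|_\infty=O\big(\sqrt{\nu\ln(2+m/\nu)}\big)$.*

Let $\ell_0=\lceil\log_2(N+W)\rceil$. Round every entry of $x$ down to a multiple of $2^{-\ell_0}$, and give each user's remaining probability to its highest-priced bid. Welfare does not decrease, and loads grow by at most $1$.

Now let $\ell$ run from $\ell_0$ down to $1$. At the start of round $\ell$, all entries are multiples of $2^{-\ell}$. Each user has an even number of odd multiples, since its entries sum to $1$. Pair them within each user. This gives at most $k2^\ell$ pairs.

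Apply Proposition 3 to the vectors $(R_i^j-R_{i'}^j)_{j\in[m]}$ of the pairs $(i,i')$. Within each pair, move probability $2^{-\ell}$ in the direction given by its sign. If this would lower welfare, reverse all signs. The entries become multiples of $2^{-(\ell-1)}$ and stay in $[0,1]$.

Since $\nu\ln(2+m/\nu)$ increases with $\nu$, round $\ell$ changes each load by $O\big(2^{-\ell/2}\sqrt{k\ln(2+m/k)}\big)$. Summing over $\ell$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

We may assume $LP>0$ and $B\le N$, since the problem is otherwise trivial.

Let $x^0$ be an optimal basic solution of the relaxation with capacities $(1-\epsilon)B$. Its welfare is at least $(1-\epsilon)LP$. It has at most $W+m$ nonzero entries, so

$$\sum_w\big(|\mathrm{supp}\,x^0_w|-1\big)\le m. \tag{6}$$

In particular, at most $m$ users are undecided.

**Condition (i).** Lemma 2 applied to $x^0$ succeeds whenever $\epsilon B\ge\min\{m,\,2C_1\sqrt m\}$. This covers $B\ge m/\epsilon$. For a large constant $C$, it also covers $B\ge CB^*$ when $G$ is below the constant $G_1$ for $\eta=1/2$. The remaining instances satisfy (ii) with $\eta=1/2$.

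**Condition (ii).** Here $B\,I(\epsilon)\ge(1+\eta)\ln G$. In this appendix let $\xi=\gamma\eta/20$. All estimates below hold once $G$ is large enough in terms of $\gamma$ and $\eta$.

For a parameter $\kappa>0$, define

$$y_{jw}=\sum_{i\in\mathcal B_w}R_i^jx_i\in[0,1],\qquad \Phi_j=\prod_w(1+\kappa y_{jw}),\qquad \Psi=\sum_j\Phi_j.$$

Since $(1+\kappa)^y\le1+\kappa y\le e^{\kappa y}$ for $y\in[0,1]$,

$$(1+\kappa)^{L_j(x)}\le\Phi_j(x)\le e^{\kappa L_j(x)}. \tag{7}$$

### Case 1: $\epsilon^{-2}\le G^\xi$

Here $m\le G^{1+\xi}$, and independent rounding suffices. Let $\epsilon'=(1-\xi)\epsilon$ and $\kappa=\epsilon'/(1-\epsilon')$. By (2),

$$I(\epsilon)-I(\epsilon')\le\xi\epsilon^2/\gamma\le\eta I(\epsilon)/10.$$

Hence $B\,I(\epsilon')\ge(1+2\xi)\ln G$.

Scale an optimal solution of the relaxation by $1-\epsilon'$, and let each user draw a bid independently from it. For the resulting allocation $X$, define

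$$F(X)=(b\cdot X)\big(1-(1+\kappa)^{-B}\Psi(X)\big).$$

By independence and (7), $E\Psi(X)\le me^{\epsilon'B}$. Conditioning on one accepted bid raises this expectation by a factor of at most $1+\kappa\le1/\gamma$. Consequently

$$EF(X)\ge(1-\epsilon')\,LP\,\Big(1-\frac m\gamma e^{-BI(\epsilon')}\Big)\ge(1-\epsilon')\,LP\,\Big(1-\frac{G^{-\xi}}\gamma\Big)\ge(1-\epsilon)LP.$$

The last step uses $G^{-\xi}/\gamma\le\xi G^{-\xi/2}\le\xi\epsilon$.

Conditional expectations of $F$ are explicit sums of polynomially many products. Fixing the users one at a time therefore gives an integral $X$ with $F(X)\ge(1-\epsilon)LP>0$. Then $\Psi(X)<(1+\kappa)^B$, so $X$ is feasible by (7). Its welfare is at least $F(X)$.

### Case 2: $\epsilon^{-2}>G^\xi$

Now $\epsilon<G^{-\xi/2}$ is small. Set

$$\kappa=\epsilon,\qquad T=(1-\xi\epsilon)B,\qquad d=\lceil\epsilon^{-2}G^{-\xi}\rceil+2\le4\epsilon^{-2}G^{-\xi}.$$

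Note that $m/d\le G^{1+\xi}$. We walk from $x^0$ until fewer than $2d$ users are undecided. A resource becomes permanently *frozen* when its load reaches $T$.

**Coordinates.** Split the support of each undecided user into two parts whose sizes differ by at most one. Write $x_w=p_wx'_w+(1-p_w)x''_w$, where $x'_w$ and $x''_w$ are the conditional distributions on the parts. Only the numbers $p_w$ move. When $p_w$ reaches $0$ or $1$, one part disappears, and the other is split again if it has at least two bids.

Let $\nu\le m$ be the current number of undecided users, so that $p\in(0,1)^\nu$. Each $y_{jw}$ is affine in $p_w$, with slope in $[-1,1]$. Thus

$$\Phi_j(p+z)=\Phi_j(p)\prod_w(1+a_{jw}z_w),\qquad|a_{jw}|\le\epsilon. \tag{8}$$

The Hessian of $\Psi$ is

$$H=\sum_j\Phi_j\big(a_ja_j^{\mathsf T}-\mathrm{diag}(a_{jw}^2)\big).$$

It has trace zero, and all its eigenvalues are at least $-\epsilon^2\Psi$.

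**One step.** Suppose that $\nu\ge2d$ and at most $d-2$ resources are frozen. Let $\mathcal V$ be the space of directions that preserve all frozen loads and are orthogonal to both $p$ and $\nabla\Psi$. Its codimension is at most $d$.

The trace of $H$ on $\mathcal V^\perp$ is at least $-d\epsilon^2\Psi$, so its trace on $\mathcal V$ is at most $d\epsilon^2\Psi$. Since $\dim\mathcal V\ge\nu/2$, any orthogonal basis of $\mathcal V$ contains a vector $z$ with

$$z^{\mathsf T}Hz\le2d\epsilon^2\Psi\|z\|^2/\nu.$$

Find such a rational $z$ by Gram–Schmidt orthogonalization, and scale it so that $m^{-3}/2\le\|z\|\le m^{-3}$. Choose its sign so that welfare does not decrease. Move to $p+z$, shortening $z$ if necessary to stop at the boundary of the cube.

In (8), the terms of degree at least three in $z$ total at most

$$\Phi_j\,(\epsilon\sqrt\nu\,\|z\|)^3\le\Phi_j\,\epsilon^2\|z\|^2/\nu.$$

The linear term of $\Psi$ vanishes, and so

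$$\Psi(p+z)\le\Psi(p)\exp\big(2d\epsilon^2\|z\|^2/\nu\big). \tag{9}$$

**Length of the walk.** Consider

$$\Pi=\sum_{w\text{ undecided}}\big(\lceil\log_2|\mathrm{supp}\,x_w|\rceil-p_w^2\big)\ge0.$$

A step lowers $\Pi$ by $\|z\|^2$, because $z\perp p$. Discarding a part and splitting again does not raise it. Initially $\Pi\le m$ by (6), and every shortened step shrinks a support. So there are $O(m^7)$ steps.

Supports only shrink, so (6) continues to hold. By concavity of the logarithm, $\Pi\le\nu\log_2(2+2m/\nu)$ at all times. The steps taken while $\nu$ lies in one dyadic range therefore contribute $O(\ln G)$ to $\sum\|z\|^2/\nu$. There are $O(\ln G)$ such ranges between $2d$ and $m$. By (9), the total increase in $\ln\Psi$ is

$$O(d\epsilon^2\ln^2G)=O(G^{-\xi}\ln^2G).$$

To keep bit lengths polynomial, round each $p_w$ after every step to a multiple of $m^{-10}$, in the direction that does not lower welfare. One rounding changes $\Pi$ by at most $2m^{-9}$, so the bound on the number of steps still holds. All roundings together change the loads, $\Pi$ and $\ln\Psi$ by $O(m^{-2})$. The vectors $x'_w,x''_w$ are normalized restrictions of $x^0_w$, so they also have polynomial length.

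With (7), it follows that $\Psi\le2me^{\epsilon(1-\epsilon)B}$ throughout the walk. A step changes any load by at most $m^{-5/2}$. Hence all loads stay at most $T+1$, and frozen loads stay at least $T-1$.

**Few resources freeze.** By (7) and $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$, the number of frozen resources after any step is at most

$$\frac{2me^{\epsilon(1-\epsilon)B}}{(1+\epsilon)^{T-1}}\le4m\exp\big(-(1-2\xi)\epsilon^2B/2\big).$$

By (2),

$$(1-2\xi)\epsilon^2B/2\ge(1-2\xi)(1-\epsilon)(1+\eta)\ln G\ge(1+2\xi)\ln G.$$

So at most $4\epsilon^{-2}G^{-2\xi}\le d-2$ resources are frozen. By induction, the walk continues until $\nu<2d$.

**Finishing.** Apply Lemma 2 with $k=2d$. Each load grows by $O(\epsilon^{-1}G^{-\xi/2}\sqrt{\ln G})$, which is at most $1/\epsilon$. The unused capacity is at least $B-T-1=\xi\epsilon B-1\ge1/\epsilon$, so the resulting allocation is feasible. Welfare has never decreased, so it is at least $(1-\epsilon)LP$. ∎
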